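# Recycled Newton-CG: The Optimal Deterministic Exponent for Non-Convex Problems with Lipschitz, Schatten-Bounded Hessians

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the exponent of the number of gradients and Hessian-vector products that a deterministic method needs to reach gradient norm $\epsilon$ on non-convex problems with decaying Hessian spectra. The objective is bounded below, its Hessian is Lipschitz and bounded in the Schatten $p$-norm for some $1\le p<\infty$, and the dimension is unrestricted. With the problem constants fixed and known, and in exact arithmetic, the complexity is $\epsilon^{-(7p+9)/(4p+6)+o(1)}$. For the nuclear norm the exponent is $8/5$, where the best earlier dimension-free exponent known to us is $5/3$. The upper bound has no logarithmic factors. It is attained by a truncated Newton method that recycles Krylov vectors into a low-rank model of the *squared* Hessian. The analysis uses the length of the regularized saddle-free Newton step as a certificate of near-stationarity. The lower bound holds for every deterministic method. A randomized variant finds approximate second-order stationary points, with high probability, at a further cost that is polylogarithmic in the dimension and $1/\epsilon$.

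# 1 Introduction

Our subject is the cost of finding a point of small gradient for the problem

$$\min_{\boldsymbol x\in\mathbb R^n} f(\boldsymbol x) \tag{1}$$

when $f$ is non-convex and its Hessian $\boldsymbol H$ is available only through products with vectors. [Simpson and Becker, 2023] proposed Regularized Saddle-Free Newton (R-SFN) for this setting. At a point with gradient $\boldsymbol g$, its step is

$$-\left(\boldsymbol H^2+\lambda^2\mathbf I\right)^{-1/2}\boldsymbol g. \tag{2}$$

Their paper ends by asking for a non-convex rate and an analysis of inexact linear algebra. It also suggests low-rank approximation, infrequent Hessian updates, and Krylov recycling as ways to lower the cost. Behind these suggestions lies a basic question. *If the Hessian spectrum decays, and information can be carried between steps, how cheap can non-convex optimization be?*

We answer this question for deterministic methods, at the level of the exponent. Our method runs conjugate gradients (CG) with the following preconditioner:

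$$\boldsymbol P_V=\delta\mathbf I+\delta^{-1}\widehat{\boldsymbol H}\,\boldsymbol\Pi_V\,\widehat{\boldsymbol H}. \tag{3}$$

Here $\widehat{\boldsymbol H}$ is the Hessian at a recent iterate, and $\boldsymbol\Pi_V$ is the orthogonal projector onto a space $V$ of vectors saved from earlier solves. Suppose that the initial optimality gap is at most $\Delta$, and that the Hessian is $M$-Lipschitz with Schatten $p$-norm at most $\tau$. As $\epsilon\to0$, the method reaches gradient norm $\epsilon$ with

$$\mathcal O\left(\frac{\Delta\sqrt M}{\epsilon^{3/2}}\left(\frac{\tau^2}{M\epsilon}\right)^{\frac{p}{4p+6}}\right) \tag{4}$$

gradients and Hessian-vector products.

Section 3 proves a rate for general preconditioners and then derives eq. (4). Section 4 adds saddle avoidance by randomization. Section 5 shows that no deterministic method has a smaller dimension-free exponent of $1/\epsilon$. Section 6 covers storage and an implementation that uses gradients only.

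## 1.1 A Motivating Example

Take $f(\boldsymbol x)=\frac12x_1^2-cx_2$, a small $\lambda>0$, and the preconditioner

$$\boldsymbol P=\lambda\mathbf I+\lambda^{-1}\boldsymbol H^2=\operatorname{diag}(\lambda+\lambda^{-1},\ \lambda).$$

By the usual standard this choice is useless. The matrix $\boldsymbol P^{-1}(\boldsymbol H+2\lambda\mathbf I)$ has condition number of order $1/\lambda$, as does $\boldsymbol H+2\lambda\mathbf I$ itself. However, the step $-\boldsymbol P^{-1}\boldsymbol g$ lowers $f$ by an amount of order

$$\langle\boldsymbol g,\boldsymbol P^{-1}\boldsymbol g\rangle\approx\lambda x_1^2+c^2/\lambda,$$

which is $\lambda$ times the squared length of the R-SFN step. If this amount is at least $\lambda^3$, we make the progress expected of a second-order method with tolerance $\epsilon=\lambda^2$. Otherwise $|x_1|\lesssim\lambda$ and $|c|\lesssim\epsilon$, so one short correction in $x_1$ produces a gradient of order $\epsilon$. An accurate linear solve is therefore needed only once, at the end of the run.

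Squaring the Hessian pays off because $\widehat{\boldsymbol H}\boldsymbol\Pi_V\widehat{\boldsymbol H}\preceq\widehat{\boldsymbol H}^2$ for every $V$, whatever the signs of the eigenvalues. A partly learned preconditioner is never too large. We will keep eq. (3) for $b$ steps, with $\delta=b\lambda$. Each step then costs about $\sqrt b$ products, while learning costs about $(\tau/\delta)^p$ products over all $b$ steps. Balancing the two gives eq. (4).

## 1.2 Related Work

The absolute value of the Hessian was popularized by [Dauphin et al., 2014], and a low-rank version appears in [O'Leary-Roseberry et al., 2020]. The later version of R-SFN [Simpson and Becker, 2026] proves an $\mathcal O(\epsilon^{-3/2})$ iteration bound for exact steps supplemented by negative curvature perturbations. This is the rate of Cubic Newton [Nesterov and Polyak, 2006], and it is optimal under a Lipschitz Hessian [Carmon et al., 2020].

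If products are counted and only the spectral norm of the Lipschitz Hessian is bounded, the rate is $\epsilon^{-7/4}$. See [Agarwal et al., 2017], [Carmon et al., 2018], the Newton-CG method of [Royer et al., 2020], and, without logarithms, [Li and Lin, 2023]. A matching lower bound that allows Hessian-vector products is stated in [Zhou, 2026].

The closest work on our function class is [Liu et al., 2023]. Up to logarithms, their randomized subspace method has exponent $(7p+3)/(4p+2)$. Spectral preconditioning is also studied by [Doikov et al., 2024].

A separate line of work reuses whole Hessians [Doikov et al., 2023]. In it, [Adil et al., 2025] obtain $\widetilde{\mathcal O}(n^{1/3}\epsilon^{-3/2})$ gradients, and our balance between the cost of refreshing curvature and the square root of its age follows theirs. Related dimension-dependent upper bounds appear in [Mokhtari and Patitucci, 2026], and lower bounds on gradient-Hessian trade-offs appear in [Wu et al., 2026]. These works reuse approximations of the Hessian itself, whereas eq. (3) need not be close to it.

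| Method | Queries, up to logarithms | $p=1$ | $p=2$ |
|---|---|---|---|
| Acceleration, Newton-CG | $\epsilon^{-7/4}$ | $7/4$ | $7/4$ |
| [Adil et al., 2025] | $n^{1/3}\epsilon^{-3/2}$ | depends on $n$ | depends on $n$ |
| [Liu et al., 2023] | $\epsilon^{-(7p+3)/(4p+2)}$ | $5/3$ | $17/10$ |
| Theorem 2 | $\epsilon^{-(7p+9)/(4p+6)}$ | $8/5$ | $23/14$ |
| Theorem 4 (deterministic lower bound) | $\epsilon^{-(7p+9)/(4p+6)+o(1)}$ | $8/5$ | $23/14$ |

Table 1: Complexity with a Lipschitz, Schatten-bounded Hessian. The last two columns give exponents.

Several of our tools are classical. The inner iteration is a variant of truncated CG [Toint, 1981], [Steihaug, 1983], and the averaging of its residuals goes back to [Hestenes and Stiefel, 1952]. Reusing CG information is an established practice [Morales and Nocedal, 2000], [Parks et al., 2006]. Determinant potentials are familiar from quasi-Newton analysis [Byrd and Nocedal, 1989].

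Our lower bound uses the resisting oracle and thresholded chain of [Carmon et al., 2020]. It places quadratic chains between the thresholds, as in the minimax construction of [Li et al., 2021]. What we add is a tree of switches that keeps the Schatten norm small at every point.

# 2 Preliminaries

Bold letters are vectors and matrices, and a parenthetic subscript is an outer iteration count. The norm $\|\cdot\|$ is Euclidean, or the induced operator norm. At the current point we write $\boldsymbol g=\nabla f(\boldsymbol x)$ and $\boldsymbol H=\nabla^2f(\boldsymbol x)$. Singular values are $\sigma_1\ge\sigma_2\ge\cdots$. Arithmetic is exact throughout.

**Assumption 1: Bounded Gap**

The starting point satisfies $f(\boldsymbol x_{(0)})-\inf f\le\Delta$.

**Assumption 2: Lipschitz Hessian**

For some $M>0$ and all $\boldsymbol x,\boldsymbol y$, we have $\|\nabla^2f(\boldsymbol x)-\nabla^2f(\boldsymbol y)\|\le M\|\boldsymbol x-\boldsymbol y\|$.

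**Assumption 3: Schatten Bound**

For some $p\in[1,\infty)$ and all $\boldsymbol x$, we have $\sum_i\sigma_i(\nabla^2f(\boldsymbol x))^p\le\tau^p$.

For example, let $f$ be an average of losses $\ell_i(\langle\boldsymbol a_i,\boldsymbol x\rangle)$ with $\|\boldsymbol a_i\|\le1$, $|\ell_i''|\le\tau$, and $|\ell_i'''|\le M$. Then assumptions 2 and 3 hold with $p=1$ in every dimension.

**Definition 1: Queries and Stationarity**

A *query* is a pair $(\boldsymbol x,\boldsymbol d)$, and its answer is $f(\boldsymbol x)$, $\nabla f(\boldsymbol x)$, and $\nabla^2f(\boldsymbol x)\boldsymbol d$. A point is *$\epsilon$-stationary* if its gradient has norm at most $\epsilon$.

We fix a regularization, a radius, a target decrease, and a bound on the number of steps:

$$\lambda=\sqrt{\frac{M\epsilon}{12}},\qquad R=\frac\lambda M,\qquad \eta=\frac{\lambda R^2}{2},\qquad T=\frac\Delta\eta\le\frac{84\,\Delta\sqrt M}{\epsilon^{3/2}}.$$

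We also write

$$\boldsymbol A=(\boldsymbol H^2+\lambda^2\mathbf I)^{1/2},\qquad \boldsymbol B=\boldsymbol H+2\lambda\mathbf I,\qquad q(\boldsymbol s)=\langle\boldsymbol g,\boldsymbol s\rangle+\tfrac12\langle\boldsymbol s,\boldsymbol B\boldsymbol s\rangle .$$

Comparing eigenvalues gives $\|\boldsymbol A^{-1}\boldsymbol B\|\le\sqrt5$. By assumption 2,

$$f(\boldsymbol x+\boldsymbol s)-f(\boldsymbol x)\le q(\boldsymbol s)-\tfrac56\lambda\|\boldsymbol s\|^2\qquad\text{whenever }\|\boldsymbol s\|\le R. \tag{5}$$

# 3 Convergence

Algorithm 1 follows the preconditioned CG path for $q$. It stops when it has made enough progress, or when it can certify that the R-SFN step is short.

**Algorithm 1:** Truncated Preconditioned CG

*Data:* a point $\boldsymbol x$, a matrix $\boldsymbol P\succ\mathbf 0$, and a number $\kappa>0$. Set $\boldsymbol s_0=\mathbf 0$ and $\boldsymbol r_0=\boldsymbol g$. For $j=0,1,\dots$:

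1. Set $\boldsymbol z_j=\boldsymbol P^{-1}\boldsymbol r_j$ and $\rho_j=\langle\boldsymbol r_j,\boldsymbol z_j\rangle$. If $\rho_j=0$ or $\sum_{i\le j}\rho_i^{-1}\ge\kappa/(\lambda R^2)$, return NEAR.
2. Set $\boldsymbol d_j=-\boldsymbol z_j+(\rho_j/\rho_{j-1})\boldsymbol d_{j-1}$, with $\boldsymbol d_0=-\boldsymbol z_0$. Set $\alpha_j=\rho_j/\langle\boldsymbol d_j,\boldsymbol B\boldsymbol d_j\rangle$ if the denominator is positive, and $\alpha_j=\infty$ otherwise.
3. If $\boldsymbol s=\boldsymbol s_j+t\boldsymbol d_j$ satisfies $\|\boldsymbol s\|=R$ or $q(\boldsymbol s)=-\eta$ for some finite $t\in(0,\alpha_j]$, return the step $\boldsymbol s$ for the least such $t$.
4. Set $\boldsymbol s_{j+1}=\boldsymbol s_j+\alpha_j\boldsymbol d_j$ and $\boldsymbol r_{j+1}=\boldsymbol r_j+\alpha_j\boldsymbol B\boldsymbol d_j$.

Call an iteration *complete* if it reaches line 4. A call uses one Hessian-vector product per complete iteration, and at most one more.

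The standard CG identities need only the symmetry of $\boldsymbol B$ and the absence of breakdown. They give $\boldsymbol r_j=\boldsymbol g+\boldsymbol B\boldsymbol s_j$ and $\langle\boldsymbol r_j,\boldsymbol d_j\rangle=-\rho_j$. The residuals are $\boldsymbol P^{-1}$-orthogonal, so the loop terminates. The directions are $\boldsymbol B$-conjugate, and $\boldsymbol z_j=-\boldsymbol d_j+(\rho_j/\rho_{j-1})\boldsymbol d_{j-1}$. Hence, for complete iterations $i$ and $j$,

$$\langle\boldsymbol z_i,\boldsymbol P\boldsymbol z_j\rangle=0\ \ (i\ne j),\qquad \langle\boldsymbol z_i,\boldsymbol B\boldsymbol z_j\rangle=0\ \ (|i-j|\ge2),\qquad \langle\boldsymbol z_j,\boldsymbol B\boldsymbol z_j\rangle\ge\frac{\langle\boldsymbol z_j,\boldsymbol P\boldsymbol z_j\rangle}{\alpha_j}. \tag{6}$$

**Lemma 1: Descent or a Short Saddle-Free Step**

Let assumption 2 hold, and suppose $\boldsymbol P\preceq\kappa\boldsymbol A^2/\lambda$.

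1. A returned step satisfies $\|\boldsymbol s\|\le R$ and $f(\boldsymbol x+\boldsymbol s)\le f(\boldsymbol x)-\eta$.
2. If NEAR is returned, then $\|\boldsymbol A^{-1}\boldsymbol g\|^2\le11R^2$.
3. The complete iterations satisfy $\sum_j\sqrt{\alpha_j}\le\sqrt\kappa$.

**Proof**

The model $q$ decreases along the path, and every $\boldsymbol s_j$ satisfies $\|\boldsymbol s_j\|<R$ and $q(\boldsymbol s_j)>-\eta$. Part 1 follows from eq. (5) at either exit of line 3.

For part 2, suppose first that $\rho_j>0$. Put $W=\sum_{i\le j}\rho_i^{-1}$ and $\bar{\boldsymbol s}=W^{-1}\sum_{i\le j}\boldsymbol s_i/\rho_i$, so that $\|\bar{\boldsymbol s}\|\le R$. The vector $\bar{\boldsymbol r}=\boldsymbol g+\boldsymbol B\bar{\boldsymbol s}$ is the same average of the residuals, and orthogonality gives $\langle\bar{\boldsymbol r},\boldsymbol P^{-1}\bar{\boldsymbol r}\rangle=1/W$. Since $\boldsymbol A^{-2}\preceq(\kappa/\lambda)\boldsymbol P^{-1}$,

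$$\|\boldsymbol A^{-1}\bar{\boldsymbol r}\|^2\le\frac{\kappa}{\lambda W}\le R^2 .$$

If $\rho_j=0$, the same bound holds with $\bar{\boldsymbol s}=\boldsymbol s_j$. In both cases $\|\boldsymbol A^{-1}\boldsymbol g\|\le R+\|\boldsymbol A^{-1}\boldsymbol B\bar{\boldsymbol s}\|\le(1+\sqrt5)R$.

For part 3, let there be $J$ complete iterations. Iteration $j$ lowers $q$ by $\alpha_j\rho_j/2$, so $\sum_{j<J}\alpha_j\rho_j<\lambda R^2$. Line 1 gives $\sum_{j<J}\rho_j^{-1}<\kappa/(\lambda R^2)$. The claim follows by Cauchy-Schwarz. ▲

Once NEAR is returned, we make a *final correction*. We apply unpreconditioned CG from $\mathbf 0$ to the convex quadratic

$$\Psi(\boldsymbol s)=\|\boldsymbol g+\boldsymbol H\boldsymbol s\|^2+\lambda^2\|\boldsymbol s\|^2,$$

stop when $\Psi(\boldsymbol s)\le16\lambda^2R^2$, and output $\boldsymbol x+\boldsymbol s$.

**Lemma 2: Final Correction**

Let assumption 2 hold, and suppose $\|\boldsymbol A^{-1}\boldsymbol g\|^2\le11R^2$. The final correction uses $\mathcal O(1+\|\boldsymbol H\|/\lambda)$ products. Its output is $\epsilon$-stationary and lies within $4R$ of $\boldsymbol x$.

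**Proof**

The minimizer $\boldsymbol s_*=-\boldsymbol A^{-2}\boldsymbol H\boldsymbol g$ satisfies $\|\boldsymbol s_*\|^2\le11R^2$ and $\Psi(\boldsymbol s_*)=\lambda^2\|\boldsymbol A^{-1}\boldsymbol g\|^2\le11\lambda^2R^2$. Compare $k$ steps of CG with the residual polynomial $\pm\mathsf T_{2k+1}(t)/((2k+1)t)$, where $\mathsf T_{2k+1}$ is a Chebyshev polynomial and $t$ ranges over the spectrum of $\boldsymbol A/\|\boldsymbol A\|$. This gives

$$\Psi(\boldsymbol s)-\Psi(\boldsymbol s_*)=\|\boldsymbol A(\boldsymbol s-\boldsymbol s_*)\|^2\le\frac{\|\boldsymbol A\|^2\|\boldsymbol s_*\|^2}{(2k+1)^2}.$$

The stopping test is therefore met once $k\ge\|\boldsymbol A\|/\lambda$. When it is met, $\|\boldsymbol s\|\le4R$ and

$$\|\nabla f(\boldsymbol x+\boldsymbol s)\|\le\|\boldsymbol g+\boldsymbol H\boldsymbol s\|+\tfrac M2\|\boldsymbol s\|^2\le4\lambda R+8MR^2=\epsilon .$$

▲

The outer method calls alg. 1 and sets $\boldsymbol x_{(k+1)}=\boldsymbol x_{(k)}+\boldsymbol s$ until NEAR is returned. It then makes the final correction.

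**Theorem 1: Preconditioned Rate**

Let assumptions 1 and 2 hold. Suppose that each call uses a positive definite matrix $\boldsymbol P$, which may change between calls, such that

$$\boldsymbol H+2\lambda\mathbf I\ \preceq\ \boldsymbol P\ \preceq\ \kappa\left(\lambda\mathbf I+\lambda^{-1}\boldsymbol H^2\right). \tag{7}$$

Then the outer method finds an $\epsilon$-stationary point with at most $T+1$ gradients and

$$(T+1)(\sqrt\kappa+1)+\mathcal O(1+L/\lambda)$$

Hessian-vector products, where $L$ is the norm of the Hessian at the last iterate.

**Proof**

Each step lowers $f$ by at least $\eta$, so there are at most $T+1$ calls. By eqs. (6) and (7), every complete iteration has $\alpha_j\ge1$. Thus a call has at most $\sqrt\kappa$ complete iterations. Lemma 2 covers the final correction. ▲

Equation (7) is a generous condition. If $\boldsymbol A\preceq\boldsymbol P_0\preceq\kappa_0\boldsymbol A$, then $\sqrt5\boldsymbol P_0$ satisfies it with $\kappa=\sqrt5\kappa_0$. So a constant-factor approximation of the R-SFN matrix gives the rate $\epsilon^{-3/2}$ with a constant number of products per step. The much larger matrix $\sqrt5\boldsymbol A^2/\lambda$ does equally well.

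The factor $\sqrt\kappa$ cannot be improved in general. If all Hessians have norm at most $L$, then $\boldsymbol P=(L+2\lambda)\mathbf I$ satisfies eq. (7) with $\kappa=2+L/\lambda$. For this class, Proposition 3 of [Zhou, 2026] states that every randomized method needs $\Omega(\Delta L^{1/2}M^{1/4}\epsilon^{-7/4})=\Omega(T\sqrt\kappa)$ queries, provided $M\epsilon/L^2$ and $1/T$ are below absolute constants.

## 3.1 Recycling

We now build the preconditioner during the run. Lemma 1 uses only the right inequality of eq. (7). A failure of the left one can cause short CG steps, and we save the vectors responsible. Call a complete iteration *slow* if $\alpha_j<1/4$.

**Algorithm 2:** Recycled Newton-CG

*Data:* $\boldsymbol x_{(0)}$, $\epsilon$, $M$, $\tau$, and $p$. Set $b=\lceil(\tau/\lambda)^{2p/(2p+3)}\rceil$ and $\delta=b\lambda$. For $k=0,1,\dots$:

1. If $b$ divides $k$, begin a new *epoch*. Let $\widehat{\boldsymbol H}$ denote the operator $\nabla^2f(\boldsymbol x_{(k)})$, and set $V=\{\mathbf 0\}$.
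2. Call alg. 1 at $\boldsymbol x_{(k)}$, with $\boldsymbol P_V$ from eq. (3) and $\kappa=3b$.
3. Split the slow indices of this call into even and odd. Let $Z$ be the span of the vectors $\boldsymbol z_j$ in a class of largest size, and replace $V$ by $V+Z$.
4. If a step $\boldsymbol s$ was returned, set $\boldsymbol x_{(k+1)}=\boldsymbol x_{(k)}+\boldsymbol s$. Otherwise make the final correction and stop.

We store an orthonormal basis of $V$ and its image under $\widehat{\boldsymbol H}$. Each added dimension costs one product.

**Lemma 3: Total Cost of Slow Iterations**

Let assumptions 2 and 3 hold. Every call made by alg. 2 satisfies $\boldsymbol P_V\preceq3b\boldsymbol A^2/\lambda$. In each epoch, $\dim V\le3(\tau/\delta)^p$, and the total number of slow iterations is at most twice the final value of $\dim V$.

**Proof**

Steps have length at most $R$, so $\|\boldsymbol H-\widehat{\boldsymbol H}\|\le(b-1)\lambda$ throughout an epoch. It follows that $\widehat{\boldsymbol H}^2\preceq2\boldsymbol H^2+2\delta^2\mathbf I$ and $\boldsymbol B\preceq\widehat{\boldsymbol H}+2\delta\mathbf I$. The first of these gives

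$$\boldsymbol P_V\preceq3\delta\mathbf I+2\delta^{-1}\boldsymbol H^2\preceq3b\boldsymbol A^2/\lambda .$$

For any subspace $U$ and any $\boldsymbol z\in U$,

$$\langle\boldsymbol z,\boldsymbol P_U\boldsymbol z\rangle=\delta\|\boldsymbol z\|^2+\delta^{-1}\|\boldsymbol\Pi_U\widehat{\boldsymbol H}\boldsymbol z\|^2\ge2\langle\boldsymbol z,\widehat{\boldsymbol H}\boldsymbol z\rangle . \tag{8}$$

Now consider one call. By eq. (6), the selected vectors are orthogonal with respect to both $\boldsymbol P_V$ and $\boldsymbol B$. Hence $\dim Z$ is at least half the number of slow iterations, and $\langle\boldsymbol z,\boldsymbol B\boldsymbol z\rangle\ge4\langle\boldsymbol z,\boldsymbol P_V\boldsymbol z\rangle$ for all $\boldsymbol z\in Z$. Since $\boldsymbol B\preceq\widehat{\boldsymbol H}+2\boldsymbol P_V$, we obtain

$$\langle\boldsymbol z,\widehat{\boldsymbol H}\boldsymbol z\rangle\ge2\langle\boldsymbol z,\boldsymbol P_V\boldsymbol z\rangle\qquad(\boldsymbol z\in Z).$$

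Together with eq. (8) for $U=V$, this shows $Z\cap V=\{\mathbf 0\}$. So $\dim V$ grows by $\dim Z$, which proves the count of slow iterations.

Equation (8) for $U=V+Z$ shows that the quadratic form of $\boldsymbol P_{V+Z}$ is at least four times that of $\boldsymbol P_V$ on $Z$. Also $\boldsymbol P_{V+Z}\succeq\boldsymbol P_V$. The Courant-Fischer theorem yields

$$\det\boldsymbol P_{V+Z}\ge4^{\dim Z}\det\boldsymbol P_V .$$

Let $d$ be the final dimension of $V$, and put $d_0=(\tau/\delta)^p$. Assumption 3 gives $\sigma_i(\widehat{\boldsymbol H})/\delta\le(d_0/i)^{1/p}\le\max\{1,d_0/i\}$. The matrix $\widehat{\boldsymbol H}\boldsymbol\Pi_V\widehat{\boldsymbol H}$ has rank at most $d$ and is dominated by $\widehat{\boldsymbol H}^2$. Therefore

$$4^d\le\det(\boldsymbol P_V/\delta)\le\prod_{i\le d}\left(1+\frac{\sigma_i(\widehat{\boldsymbol H})^2}{\delta^2}\right)\le2^d\prod_{i\le d_0}\left(\frac{d_0}{i}\right)^2\le2^de^{2d_0}.$$

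We conclude that $d\le2d_0/\ln2\le3d_0$. ▲

**Theorem 2: Upper Bound**

Let assumptions 1–3 hold, and let $0<\epsilon\le\tau^2/M$. Algorithm 2 is deterministic and returns an $\epsilon$-stationary point. It uses at most $T+1$ gradients and

$$\mathcal O\left(\frac{\Delta\sqrt M}{\epsilon^{3/2}}\left(\frac{\tau^2}{M\epsilon}\right)^{\frac p{4p+6}}+\left(\frac{\tau^2}{M\epsilon}\right)^{3/4}\right) \tag{9}$$

Hessian-vector products. The implied constant is absolute.

**Proof**

By Lemma 3, the hypothesis of Lemma 1 holds at every call. So there are at most $T+1$ calls and $T/b+1$ epochs, and Lemma 2 applies at the end.

By part 3 of Lemma 1, a call has at most $2\sqrt{3b}$ complete iterations that are not slow. Including its last iteration, these cost at most $5\sqrt b$ products. The choice of $b$ gives $(\tau/\delta)^p\le b^{3/2}$. By Lemma 3, the slow iterations and the updates of $V$ cost at most $9b^{3/2}$ products per epoch. The total is at most

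$$14\sqrt b\,T+14b^{3/2}+\mathcal O(1+\tau/\lambda).$$

Since $\tau/\lambda\ge1$, we have $b\le2(\tau/\lambda)^{2p/(2p+3)}$, and eq. (9) follows. ▲

# 4 Saddle Avoidance

The output of alg. 2 may be a saddle point. To exclude substantial negative curvature we use two published results.

- For a symmetric $\boldsymbol K$ and $d<n$, randomized subspace iteration uses $\mathcal O(d\log n)$ products to find a subspace $U$ of dimension at most $d$. With probability at least $0.99$, it satisfies $\|(\mathbf I-\boldsymbol\Pi_U)\boldsymbol K\|\le2\sigma_{d+1}(\boldsymbol K)$ [Musco and Musco, 2015].
- If $\boldsymbol K$ is symmetric, $\|\boldsymbol K\|\le8$, and $0<t<1$, then $\mathcal O(t^{-1/2}\log(2n/\xi))$ Lanczos steps from a random start find a Rayleigh quotient within $t$ of the least eigenvalue, with probability at least $1-\xi$ [Kuczyński and Woźniakowski, 1992].

**Theorem 3: Second-Order Convergence**

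Under the hypotheses of Theorem 2, let $\xi\in(0,1)$. With probability at least $1-\xi$, a randomized variant of alg. 2 returns an $\epsilon$-stationary point at which $\nabla^2f\succeq-3\sqrt{M\epsilon}\,\mathbf I$. Its number of queries is at most eq. (9) times $\mathcal O(\log^2(2n(T+1)/\xi))$.

**Proof**

At the start of each epoch, run subspace iteration on $\widehat{\boldsymbol H}$ with $d=\lceil(\tau/\delta)^p\rceil\le2b^{3/2}$. Repeat this $\mathcal O(\log(2(T+1)/\xi))$ times, and let $U$ be the sum of the subspaces found. If $d\ge n$, take $U=\mathbb R^n$ instead. Except with probability $\xi/(2T+2)$, we have $\|(\mathbf I-\boldsymbol\Pi_U)\widehat{\boldsymbol H}\|\le2\delta$. In that case $\widehat{\boldsymbol H}\boldsymbol\Pi_U\widehat{\boldsymbol H}\succeq\widehat{\boldsymbol H}^2-4\delta^2\mathbf I$.

Define the low-rank R-SFN matrix $\boldsymbol Q=(\widehat{\boldsymbol H}\boldsymbol\Pi_U\widehat{\boldsymbol H}+\delta^2\mathbf I)^{1/2}$. Since $\|\boldsymbol H-\widehat{\boldsymbol H}\|\le\delta$ during the epoch,

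$$\tfrac1{11}(\boldsymbol H^2+\delta^2\mathbf I)\preceq\boldsymbol Q^2\preceq3(\boldsymbol H^2+\delta^2\mathbf I).$$

The square root is operator monotone, so $\boldsymbol K=\boldsymbol Q^{-1/2}\boldsymbol B\boldsymbol Q^{-1/2}$ has norm at most $\sqrt{55}<8$. If $\boldsymbol H\boldsymbol v=-\mu\boldsymbol v$ with $\boldsymbol v\ne\mathbf 0$ and $\mu\ge3\lambda$, then

$$\frac{\langle\boldsymbol v,\boldsymbol B\boldsymbol v\rangle}{\langle\boldsymbol v,\boldsymbol Q\boldsymbol v\rangle}\le-\frac{\mu/3}{\sqrt{3(\mu^2+\delta^2)}}\le-\frac1{6b}.$$

Whenever NEAR is returned, run Lanczos on $\boldsymbol K$ with $t=1/(12b)$ and failure probability $\xi/(2T+2)$. A negative Rayleigh quotient yields a vector $\boldsymbol s$ with $\langle\boldsymbol s,\boldsymbol B\boldsymbol s\rangle<0$. Scale it so that $\|\boldsymbol s\|=R$ and $\langle\boldsymbol g,\boldsymbol s\rangle\le0$, and use it as the step of this call. By eq. (5) it lowers $f$ by at least $\eta$. If no negative quotient is found, make the final correction.

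The counts of calls and epochs are unchanged, which gives the cost. With probability at least $1-\xi$ no randomized routine fails, and then $\boldsymbol H\succeq-3\lambda\mathbf I$ at the last iterate. The correction moves at most $4R$, so the Hessian at the output is at least $-7\lambda\mathbf I\succeq-3\sqrt{M\epsilon}\,\mathbf I$. ▲

# 5 Optimality

**Theorem 4: Deterministic Lower Bound**

Fix $p\in[1,\infty)$ and $\Delta,M,\tau,\zeta>0$. For every sufficiently small $\epsilon$ there is a dimension $n$ with the following property. For every deterministic method, some $f\in C^\infty(\mathbb R^n)$ satisfies assumptions 1–3 with $\boldsymbol x_{(0)}=\mathbf 0$ and forces the method to make at least

$$\epsilon^{-\frac{7p+9}{4p+6}+\zeta}$$

queries before it can output an $\epsilon$-stationary point.

We first build a unit that forces about $m^3$ queries for a decrease of about $m^2$. Placing many units in sequence would make the Schatten norm too large. We instead let all the units share one space of dimension $3m^3$, each with its own hidden basis. A tree of switches then turns them on one at a time.

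## 5.1 The Hard Function

Fix a smooth nondecreasing $\theta:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$, and put $\chi(t)=\theta(|t|)$. Let $m$ be a large multiple of $3$, and define

$$\beta(t)=\int_{-\infty}^t\left(1-\chi\left(\tfrac y{25}\right)\right)dy,\qquad \omega_s(t)=\int_0^t\chi(y)\left(1-\chi\left(\tfrac y{2s}\right)\right)dy,\qquad h(t)=\int_0^t\left(1-\chi\left(\tfrac y{m^6}\right)\right)dy .$$

All three functions are nondecreasing, and they have the following properties.

- $0\le\beta\le100$, and $\beta'=1$ on $[-25,25]$.
- $|\omega_s|\le4s$, $\omega_s=0$ on $[-1,1]$, and $\omega_s'(t)=1$ for $2\le|t|\le2s$.
- $h(t)=t$ on $[0,m^6]$, and $h$ is constant on $[2m^6,\infty)$.

Take a complete ordered $N$-ary tree of depth $D$, where $2\le N\le m$ and leaves have height $0$. The variable is $\boldsymbol x=(\boldsymbol w,\boldsymbol u)\in\mathbb R^{3m^3}\times\mathbb R^{n'}$. Each node $v$ has a coordinate $u_v=\langle\boldsymbol e_v,\boldsymbol u\rangle$, where the $\boldsymbol e_v$ are orthonormal. For a large absolute constant $\Lambda$, set

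$$\nu=\lceil6\ln m\rceil,\qquad s_\ell=(\Lambda N)^{\ell+1}\nu m^2 .$$

*Leaves.* Each leaf $v$ has its own $m^3$ orthonormal vectors in $\mathbb R^{3m^3}$. They define coordinates $w_{j,i}$ of $\boldsymbol w$, arranged in blocks $j=1,\dots,m^2$ with $i=1,\dots,m$. Put

$$a_j=\sqrt{\tfrac3m}\sum_{i\le m/3}w_{j,i},\qquad c_j=\sqrt{\tfrac3m}\sum_{i>2m/3}w_{j,i},\qquad E_v=\frac{m^2}2\sum_j\sum_{i<m}(w_{j,i+1}-w_{j,i})^2 .$$

With the convention $\theta(c_0)=1$, define

$$\phi_v=-25\sum_{j=1}^{m^2}\theta(c_{j-1})\beta(a_j)-\theta(c_{m^2})\beta(u_v).$$

*Internal nodes.* Let $v$ have children $v_1,\dots,v_N$ of height $\ell$. Put $\chi_i=\chi(u_{v_i}/s_\ell)$ and

$$\gamma_i=(1-\chi_i)\prod_{j<i}\chi_j\quad(i\le N),\qquad\gamma_{N+1}=\prod_{j\le N}\chi_j .$$

These weights are non-negative and sum to one. Define

$$\phi_v=-\sum_{i\le N}\omega_{s_\ell}(u_{v_i})+\sum_{i\le N}\gamma_i\phi_{v_i}-\gamma_{N+1}\beta(u_v).$$

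Finally, set $W_{\rm root}=1$ and $W_{v_i}=W_v\gamma_i$. The hard function is

$$F=\tfrac12\|\boldsymbol w\|^2+\phi_{\rm root}+\sum_{v\text{ leaf}}W_v^\nu\,h(E_v). \tag{10}$$

At a leaf, $|\phi_v|\le2600m^2$. Passing from height $\ell$ to height $\ell+1$ adds at most $4Ns_\ell$ to this bound. For $\Lambda\ge2600$, induction gives

$$|\phi_v|\le2600\,s_\ell/\Lambda\qquad\text{at height }\ell. \tag{11}$$

**Lemma 4: Regularity**

There is a constant $C$, depending only on $D$, such that for every choice of the hidden vectors and every $p\ge1$,

$$F(\mathbf 0)-\inf F\le CN^{D+1}m^2\ln m,\qquad\|\nabla^3F\|\le CN,\qquad\Big(\sum_i\sigma_i(\nabla^2F)^p\Big)^{1/p}\le Cm^{2+3/p}.$$

The proof is a calculation, given in Appendix A.

**Lemma 5: No Early Stationary Points**

If $\Lambda$ and $m$ exceed suitable absolute constants, then $\|\nabla F(\boldsymbol x)\|>1/2$ whenever $|u_{\rm root}|\le2$.

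**Proof**

Suppose that $\|\nabla F(\boldsymbol x)\|\le1/2$. In this proof, $C$ denotes absolute constants independent of $\Lambda$.

*Step 1: the energies are small.* We have $\nabla_{\boldsymbol w}\phi_{\rm root}=\sum_{v\text{ leaf}}W_v\nabla_{\boldsymbol w}\phi_v$. The leaf weights sum to at most one, so this vector has norm at most $Cm$. Taking the inner product of $\nabla_{\boldsymbol w}F$ with $\boldsymbol w$ gives

$$\|\boldsymbol w\|^2+2\sum_{v\text{ leaf}}W_v^\nu h'(E_v)E_v\le Cm\|\boldsymbol w\| .$$

Thus $\|\boldsymbol w\|\le Cm$, and $E_v\le2m^2\|\boldsymbol w\|^2<m^6$ for every leaf. So $h(E_v)=E_v$ near $\boldsymbol x$, and the same inequality gives $W_v^\nu E_v\le Cm^2$. By the choice of $\nu$,

$$W_v^{\nu-1}E_v=(W_v^\nu E_v)^{1-1/\nu}E_v^{1/\nu}\le Cm^2 . \tag{12}$$

*Step 2: one leaf is fully switched on.* Call a node $v$ *open* if $W_v$ is identically one near $\boldsymbol x$ and $|u_v|\le2$. The root is open. If $v$ is open, then near $\boldsymbol x$ all leaves outside its subtree have weight zero. Moreover, $\phi_{\rm root}-\phi_v$ is then a sum of terms $-\omega_s(u_{v'})$, where no $v'$ is a proper descendant of $v$.

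Let $v$ be an open internal node with children of height $\ell$, and consider $\partial F/\partial u_{v_i}$. It has three parts.

- The first is $-\omega_{s_\ell}'(u_{v_i})$.
- The second is $\gamma_i\,\partial\phi_{v_i}/\partial u_{v_i}$, which is non-positive.
- The third comes from differentiating $\chi_i$.

We have $\sum_j|\partial\gamma_j/\partial\chi_i|\le2$, and the same bound holds for the leaf weights. By eqs. (11) and (12), the third part has magnitude at most

$$\frac C{s_\ell}\left(\frac{s_\ell}\Lambda+\nu m^2\right)\le\frac{2C}\Lambda<\frac12 .$$

If $2\le|u_{v_i}|\le2s_\ell$, the first part equals $-1$, contradicting the gradient bound. So each child has $|u_{v_i}|<2$ or $|u_{v_i}|>2s_\ell$. Hence exactly one $\gamma_i$ is identically one near $\boldsymbol x$. If $i=N+1$, then $\partial F/\partial u_v\le-\beta'(u_v)=-1$, again a contradiction. Therefore $v_i$ is open. By induction there is an open leaf $v$.

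*Step 3: an open leaf is impossible.* Near $\boldsymbol x$, the part of $F$ that depends on $\boldsymbol w$ is $\frac12\|\boldsymbol w\|^2+E_v+\phi_v$. Let $\boldsymbol y\in\mathbb R^m$ hold the coordinates of block $j$. Write $a_j=\langle\boldsymbol a,\boldsymbol y\rangle$ and $c_j=\langle\boldsymbol c,\boldsymbol y\rangle$, where $\boldsymbol a$ and $\boldsymbol c$ are unit vectors. With $\boldsymbol L$ the Laplacian of the path on $m$ vertices, the gradient bound gives

$$(\mathbf I+m^2\boldsymbol L)\boldsymbol y=\mu\boldsymbol a+\mu'\boldsymbol c+\boldsymbol e,\qquad\mu=25\,\theta(c_{j-1})\beta'(a_j)\ge0,\qquad\mu'\ge0,\qquad\|\boldsymbol e\|\le\tfrac12 .$$

The nonzero eigenvalues of $\boldsymbol L$ are at least $4\sin^2(\pi/2m)\ge4/m^2$. So $(\mathbf I+m^2\boldsymbol L)^{-1}$ differs from $\mathbf 1\mathbf 1^T/m$ by at most $1/5$ in norm. Its bilinear form on any pair from $\{\boldsymbol a,\boldsymbol c\}$ is therefore within $1/5$ of $1/3$, and lies in $[1/8,1]$. Consequently

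$$\tfrac18(\mu+\mu')-\tfrac12\ \le\ a_j,\,c_j\ \le\ \mu+\mu'+\tfrac12 .$$

Suppose $\theta(c_{j-1})=1$. If $\mu+\mu'<24$, then $|a_j|\le25$ and so $\mu=25$, which is absurd. Thus $\mu+\mu'\ge24$, which gives $c_j>2$ and $\theta(c_j)=1$. Induction yields $\theta(c_{m^2})=1$. Then $\partial F/\partial u_v\le-1$, the final contradiction. ▲

## 5.2 The Resisting Oracle

**Lemma 6: Slow Discovery**

For $n'$ large enough in terms of $m$, $N$, and $D$, the following holds for every deterministic method. The hidden vectors can be chosen so that $u_{\rm root}=0$ at each of its first $N^Dm^3/3$ query points.

**Proof**

Arrange the hidden vectors in ordered groups by traversing the tree in post-order. At a leaf, list the blocks in order. Each block contributes its first third as one group, then each middle vector as its own group, then its last third as one group. After the blocks comes the group $\{\boldsymbol e_v\}$. An internal node contributes $\{\boldsymbol e_v\}$ after its last child. There are $G\ge N^Dm^3/3$ groups, and the last is $\{\boldsymbol e_{\rm root}\}$.

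On receiving query $t$, say $(\boldsymbol x_t,\boldsymbol d_t)$, we choose group $t$ as follows.

- A node vector is chosen orthogonal to the earlier node vectors, and to the $\boldsymbol u$-components of both vectors in each of queries $1,\dots,t$. This is possible with $n'=3G$.
- A block vector is chosen orthogonal to the other vectors already chosen for its leaf. It is also orthogonal to the $\boldsymbol w$-components of both vectors in each of queries $t_0,\dots,t$, where $t_0$ indexes the first group of that leaf. These are fewer than $m^3+2m^3$ constraints.

We must check that the answer to query $t$ does not depend on the *later* groups, those with index greater than $t$. Note that $u_v(\boldsymbol x_t)=0$ whenever the group of $\boldsymbol e_v$ has index at least $t$.

*Later leaves.* Suppose that the first group of a leaf is later. The group just before it belongs to the left sibling of that leaf or of one of its ancestors. That sibling's coordinate vanishes at $\boldsymbol x_t$, so the leaf has weight zero near $\boldsymbol x_t$.

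*The current leaf.* Suppose that group $t$ is a block group. In its leaf, the block coordinates in groups of index at least $t$ vanish at both $\boldsymbol x_t$ and $\boldsymbol d_t$. Any term of $\phi_v$ that involves a later group contains a factor $\theta(c_j)$ with $c_j(\boldsymbol x_t)=0$, so it vanishes near $\boldsymbol x_t$. Any term of $E_v$ that involves a later group is the square of a linear form vanishing at $\boldsymbol x_t$ and $\boldsymbol d_t$. Deleting such a square changes neither the value, the gradient, nor the Hessian-vector product of $F$.

*Later nodes.* Their $\omega$ and $\chi$ terms vanish near $\boldsymbol x_t$. For an internal node, the factor $\gamma_{N+1}$ in front of $\beta(u_v)$ also vanishes there, because the coordinate of its last child is zero. For a leaf, the term containing $\beta(u_v)$ was handled in the two cases above.

All answers are therefore consistent with the final function, and $\boldsymbol e_{\rm root}$ is orthogonal to the $\boldsymbol u$-components of all $G$ query points. ▲

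**Proof**

*Proof of Theorem 4:*

Fix $D\ge15$ with $9/(4D+6)<\zeta$, and let $C$ be the constant of Lemma 4. Set

$$f(\boldsymbol x)=2\epsilon r\,F(\boldsymbol x/r),\qquad r=\sqrt{2CN\epsilon/M}.$$

Then assumption 2 holds. Below, implied constants depend only on $p,\Delta,M,\tau$, and $D$.

The Schatten $p$-norm of $\nabla^2f$ is at most $\sqrt{2CM\epsilon}\,m^{2+3/p}$. Take the largest multiple $m$ of $3$ for which this is at most $\tau$. Then assumption 3 holds and $m\asymp\epsilon^{-p/(4p+6)}$.

The gap of $f$ is at most a constant times $\epsilon^{3/2}N^{D+3/2}m^2\ln m$. Take the largest $N$ for which this bound is at most $\Delta$. Then assumption 1 holds and

$$N^{D+3/2}\asymp\frac{\epsilon^{-3/2}}{m^2\ln m}.$$

In particular, $N\to\infty$ as $\epsilon\to0$, and $N=\mathcal O(\epsilon^{-3/(2D+3)})$. Since $m\gtrsim\epsilon^{-1/10}$, we have $2\le N\le m$ for small $\epsilon$.

Regard the output of the method as one more query, and pad with dummy queries if it stops early. By Lemmas 5 and 6, the gradient of $f$ has norm greater than $\epsilon$ at the first

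$$\frac{N^Dm^3}3\asymp\frac{\epsilon^{-3/2}\,m}{N^{3/2}\ln m}\gtrsim\frac{\epsilon^{-\frac32-\frac p{4p+6}+\frac9{4D+6}}}{\ln(1/\epsilon)}$$

query points. As $\frac32+\frac p{4p+6}=\frac{7p+9}{4p+6}$, the theorem follows. ▲

# 6 Efficient Computation

Let the columns of $\boldsymbol Y$ be the images under $\widehat{\boldsymbol H}$ of an orthonormal basis of $V$. Then

$$\boldsymbol P_V^{-1}=\delta^{-1}\left(\mathbf I-\boldsymbol Y(\delta^2\mathbf I+\boldsymbol Y^T\boldsymbol Y)^{-1}\boldsymbol Y^T\right),$$

so alg. 2 needs no eigenvalue decomposition. It also needs no function values. By Lemma 3 it stores $\mathcal O(b^{3/2})$ vectors, which is $\mathcal O(\epsilon^{-3/10})$ for $p=1$.

**Corollary 1: Gradients Only**

Under the hypotheses of Theorem 2, a deterministic method finds an $\epsilon$-stationary point with a number of gradient evaluations bounded by eq. (9), and no other access to $f$.

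**Proof**

To simulate products with $\boldsymbol H$, orthonormalize the requested vectors as they arrive, obtaining $\boldsymbol q_1,\boldsymbol q_2,\dots$. For each new $\boldsymbol q_i$, compute $\boldsymbol y_i=(\nabla f(\boldsymbol x+t\boldsymbol q_i)-\boldsymbol g)/t$, which is within $Mt/2$ of $\boldsymbol H\boldsymbol q_i$. For every $j<i$, replace its component along $\boldsymbol q_j$ by $\langle\boldsymbol q_i,\boldsymbol y_j\rangle$. The resulting vectors are exact products with a single symmetric matrix within $Mt\sqrt n$ of $\boldsymbol H$. Treat $\widehat{\boldsymbol H}$ in the same way.

Run alg. 2 with $2M$ and $2\tau$ in place of $M$ and $\tau$, and choose $t$ so that $Mt\sqrt n\le\min\{\lambda/6,\tau/n\}$. The analysis uses the Hessian assumptions in four places: eq. (5), the last estimate of Lemma 2, the bound $\|\boldsymbol H-\widehat{\boldsymbol H}\|\le(b-1)\lambda$, and the bound on $\sigma_i(\widehat{\boldsymbol H})$. Since $b\ge2$, the doubled constants absorb the simulation error in each. ▲

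# 7 Discussion

For objectives with a bounded gap and a Lipschitz, Schatten-bounded Hessian, Theorems 2 and 4 identify the dimension-free deterministic exponent as $(7p+9)/(4p+6)$. It rises from $8/5$ at $p=1$ towards $7/4$ as $p\to\infty$. The three devices suggested by Simpson and Becker, namely low rank, infrequent updates, and recycling, together suffice to attain it. Their step has an unexpected role in the proof: it is never taken, but its length tells the method when one more solve will finish the job.

Some questions remain. The lower bound loses a factor $\epsilon^{o(1)}$ and does not cover randomized methods, so we do not claim that Theorem 3 is optimal. Our bounds count oracle calls in exact arithmetic and assume that the problem constants are known. We report no experiments, and the behavior of the recycled vectors in finite precision is still to be studied. Finally, we do not know the best rate when the number of stored vectors is limited.

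# Appendix A

**Proof**

*Proof of Lemma 4:*

Here $C$ may depend on $D$, and $\Lambda$ is fixed as in Lemma 5. The first and last terms of eq. (10) are non-negative and vanish at the origin. So the bound on the gap follows from eq. (11) at height $D$.

*The weights.* For derivatives in the coordinates $u_v$, let $|\cdot|_1$ be the sum of the absolute values of the entries. It dominates the operator norm, and for a matrix it dominates every Schatten $p$-norm with $p\ge1$. Throughout, $0\le k\le3$.

The vector $(\gamma_1,\dots,\gamma_{N+1})$ is affine in each $\chi_i$, and it is a probability vector on $[0,1]^N$. Hence each of its $k$th partial derivatives in the $\chi_i$ has absolute sum at most $2^k$. For children of height $\ell$, the chain rule gives $\sum_i|\nabla^k\gamma_i|_1\le C(N/s_\ell)^k$. The scales increase with height, so the product rule and induction from the root give

$$\sum_{v\text{ of height }\ell}|\nabla^kW_v|_1\le C\left(\frac N{s_\ell}\right)^k . \tag{13}$$

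The same bound holds for the products $W_v\gamma_{N+1}$ over nodes of height $\ell+1$. Since $0\le W_v\le1$, one more use of the chain rule yields

$$\sum_{v\text{ leaf}}\left(|\nabla^kW_v|_1+|\nabla^k(W_v^\nu)|_1\right)\le C\left(\frac{\nu N}{s_0}\right)^k\le Cm^{-2k}. \tag{14}$$

Unrolling the recursion, we write $F=\frac12\|\boldsymbol w\|^2+F_{\rm int}+F_{\rm leaf}$, where

$$F_{\rm int}=-\sum_{v\text{ internal}}W_v\Big(\sum_i\omega_{s_\ell}(u_{v_i})+\gamma_{N+1}\beta(u_v)\Big),\qquad F_{\rm leaf}=\sum_{v\text{ leaf}}\big(W_v\phi_v+W_v^\nu h(E_v)\big),$$

and $\ell$ is the height of the children of $v$.

*The internal terms.* The sum $\sum_i\omega_{s_\ell}(u_{v_i})$ has magnitude at most $4Ns_\ell$, and its first three derivatives have $|\cdot|_1$-norm at most $CN$. It is multiplied by a weight of height $\ell+1$, for which the right side of eq. (13) is at most $Cs_\ell^{-k}$. The function $\beta$ and its first three derivatives are bounded. Thus $|\nabla^kF_{\rm int}|_1\le CN$ for $k=2,3$.

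*The leaf terms.* A leaf function $\phi_v$ is a sum of $m^2+1$ bounded smooth terms, which depend on disjoint sets of at most two orthonormal coordinates. Its derivatives of orders $0,1,2,3$ have operator norms at most $Cm^2$, $Cm$, $C$, and $C$.

Next, $\|\nabla^2E_v\|\le4m^2$ and $\|\nabla E_v\|^2\le8m^2E_v$. The derivatives of $h$ vanish beyond $2m^6$, and $|h^{(j)}|\le Cm^{6-6j}$. The chain rule therefore gives

$$\|\nabla^k\phi_v\|+\|\nabla^k(h\circ E_v)\|\le Cm^{6-2k}.$$

Combining this with eq. (14), we obtain $\|\nabla^kF_{\rm leaf}\|\le Cm^{6-2k}$.

*Conclusion.* These estimates give $\|\nabla^3F\|\le CN$. Since $N\le m$, they also give $\|\nabla^2F\|\le Cm^2$.

Each leaf factor $\phi_v$ or $h(E_v)$ depends on at most one node coordinate. So the same estimates bound the $|\cdot|_1$-norm of the $\boldsymbol u\boldsymbol u$ block of $\nabla^2F$ by $Cm^2$. After that block is subtracted, the remaining matrix has rank at most $6m^3$ and operator norm at most $Cm^2$. Its Schatten $p$-norm is at most $Cm^{2+3/p}$, which completes the proof. ▲
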